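# Prioritized Sampling for Convex Risk Minimization with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms often draw examples with probability increasing in their current loss. Such a sampler evaluates the risk at the current parameter efficiently, but its gradients can have infinite variance, so the standard theory of stochastic optimization does not apply. We show that efficient evaluation is enough. For any nonnegative convex loss in $d$ parameters, if $n\ge\varepsilon^{-2}$ importance samples evaluate the risk to relative error $\varepsilon$ at each fixed parameter, then $\widetilde O(nd)$ samples minimize it to relative error $O(\varepsilon)$. Nothing is assumed about the gradients. In particular, suppose the weighted loss has relative second moment at most $\kappa$ and the risk varies by a factor of at most $R$. Then $O(\kappa d\log R+\kappa d\varepsilon^{-2}\log(2d/\varepsilon))$ samples suffice, and for $\kappa\ge2$ every algorithm needs $\Omega(\kappa d\log R+\kappa d\varepsilon^{-2})$. Both bounds extend to weights of infinite variance.

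## 1. Introduction

In many learning problems a small fraction of the examples carries most of the loss. A common remedy is to sample those examples more often, as in prioritized experience replay (Schaul et al., 2016), selective backpropagation (Jiang et al., 2019) and loss-based client selection (Cho et al., 2022). Rare-event simulation works the same way. Sampling in proportion to the loss is the zero-variance scheme for estimating the risk of a fixed parameter.

Optimization raises a difficulty that estimation does not. A good sampler for the optimum depends on the optimum, which is unknown. This circularity has been resolved asymptotically (He et al., 2024; Aolaritei et al., 2025). An asymptotic guarantee, however, does not bound the cost of reaching a neighborhood of the optimum. We study the finite-sample question: *if a convex risk can be evaluated efficiently by importance sampling at each parameter, how many samples are needed to minimize it?* To our knowledge this was open even for exact loss-proportional sampling.

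Two obstacles stand in the way. A sample drawn for one parameter may say almost nothing about the risk at another, which rules out the usual uniform convergence argument. Also, examples with small loss receive large importance weights, so a sampler that removes all variance from the value can give the gradient infinite variance.

We make three contributions. First, we give an algorithm that stores each sample as a clipped hinge function, reuses all stored samples to define a log-concave density, and queries near the centroid of that density. Second, we prove that it needs only $\widetilde O(d)$ times as many samples as evaluation does, with logarithmic dependence on the range of the risk. Third, we prove lower bounds under every moment condition of order $q\in(1,2]$. They match the range-dependent term up to a constant and the accuracy-dependent term up to a factor $\log(2d/\varepsilon)$.

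Section 2 discusses earlier work and Section 3 states the model. Section 4 introduces the hinge estimators and Section 5 the algorithm. Section 6 gives the upper and lower bounds, and Section 7 applies them to finite sums. Proofs are in the appendices.

## 2. Related Works

Finite-sample analyses of importance sampling for stochastic gradient methods improve the gradient moments or smoothness constants in the classical rates (Zhao and Zhang, 2015; Needell et al., 2016). For a general convex risk $F$ with minimum $F^*$, the resulting bound for relative error $\varepsilon$ is at least of order $((\max F-F^*)/(\varepsilon F^*))^2$, and it is vacuous when the gradient variance is infinite. One could discard the gradients, but optimization from noisy values alone needs $\Omega(d^2/\varepsilon^2)$ samples (Shamir, 2013). Our bound is logarithmic in $\max F/F^*$ and nearly linear in $d$.

Relative-error guarantees are known for special losses. A fixed sampling distribution suffices for $\ell_1$ regression (Cohen and Peng, 2015). Adaptive sampling works for linear programming (Clarkson, 1995) and low-rank approximation (Deshpande et al., 2006). Logistic regression, in contrast, has no small coresets without further assumptions (Munteanu et al., 2018). The cost of a single importance-sampling evaluation is characterized by Chatterjee and Diaconis (2018) and Block and Shetty (2026). Our tail condition is close to the integrated coverage of the latter.

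Our method combines familiar components. Truncating a linear model at zero follows Asi and Duchi (2019), and clipping importance weights follows Ionides (2008). Continuous exponential weights have been analyzed for exp-concave or bounded losses (Hazan et al., 2007; Narayanan and Rakhlin, 2010). Centroid cuts rest on Grünbaum (1960), and have been analyzed with exact gradients (Bertsimas and Vempala, 2004) and with noisy gradients of bounded losses (Feldman et al., 2017). Lemma 2 below joins the last two techniques, and this is what removes the boundedness assumptions.

## 3. Problem Description

**Notation.** We write $x_+=\max(x,0)$, and $Qf=\int f(u)Q(u)\,du$ for a density $Q$. Logarithms are natural unless marked. The letter $C$ denotes an absolute constant, and a subscript $q$ indicates dependence on $q$. Numerical constants are not optimized.

### 3.1 Convex Risk Minimization with Importance Sampling

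Let $\Theta\subset\mathbb R^d$ be a known compact convex set with nonempty interior. The risk is
$$F(\theta)=\int \ell(\theta,z)\,P(dz),$$
where each $\ell(\cdot,z)$ is nonnegative and convex on $\Theta$. We call $\theta$ *$\varepsilon$-optimal* if $F(\theta)\le(1+\varepsilon)F^*$, where $F^*=\min_\Theta F$.

A *sampler call* at an interior point $\theta$ draws $z$ from a density $p$ with respect to $P$. This density may depend on $\theta$ and on the past, and it is positive wherever $\ell(\theta,\cdot)$ is. The call returns
$$w=\frac{\ell(\theta,z)}{p(z)},\qquad g=\frac{\nabla\ell(\theta,z)}{p(z)},$$
where $\nabla\ell$ is a measurable choice of subgradient in $\theta$. Convexity and nonnegativity give $(w+\langle g,u-\theta\rangle)_+\le\ell(u,z)/p(z)$. Hence, conditionally on the past,
$$\mathbb E\,w=F(\theta),\qquad \mathbb E\,(w+\langle g,u-\theta\rangle)_+\le F(u)\quad\text{for all }u\in\Theta. \tag{1}$$
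The average of several calls at the same $\theta$ also satisfies (1).

### 3.2 Regularity Conditions

**A.1 (Range).** $F$ is continuous and $1\le F\le R$ on $\Theta$, for a known $R\ge2$.

**A.2 (Tail of the weighted loss).** There is a known function $b$ such that, at every call and conditionally on the past, $W=w/F(\theta)$ satisfies
$$\mathbb E\min\{W,\;W^2/b(s)\}\le s\qquad\text{for } s\in(0,1/4].$$

Any known positive lower and upper bounds on $F$ give A.1 after rescaling. Assumption A.2 is a quantitative form of uniform integrability, and it concerns only the value at the queried point. It implies $b(s)\ge3$, because $\min\{W,W^2/b\}\ge W-b/4$.

Since $\min(x,x^2)\le x^q$ for $q\in(1,2]$, the moment condition
$$\mathbb E\,W^q\le\kappa^{q-1} \tag{2}$$
gives A.2 with $b(s)=\kappa s^{-1/(q-1)}$. Exact prioritization, $p=\ell(\theta,\cdot)/F(\theta)$, has $W=1$ and satisfies (2) with $q=2$ and $\kappa=1$.

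These conditions do not control the gradient variance. Take $\ell(\theta,z)=|\theta-z|$ with $z$ uniform on $[0,1]$. Exact prioritization then gives $\mathbb E g^2=F(\theta)\int_0^1|\theta-z|^{-1}dz=\infty$ at every $\theta\in(0,1)$.

## 4. Clipped Hinge Estimators and Sample Reuse

Fix $c=10^{-4}$. Given a response $(w_t,g_t)$ at $\theta_t$ and a clipping level $B_t>0$, define
$$\lambda_t(u)=c\,\frac{(w_t+\langle g_t,u-\theta_t\rangle)_+}{\max(B_t,w_t)},\qquad x_t=\min\Big(1,\frac{w_t}{B_t}\Big). \tag{3}$$
The function $\lambda_t$ is convex and nonnegative, with $\lambda_t(\theta_t)=cx_t$. Its slope is unrestricted. Starting from a log-concave density $\pi_1$ on $\Theta$, we reuse all past samples through the log-concave densities
$$\pi_{t+1}(u)\propto\pi_1(u)\exp\Big(-\sum_{j\le t}\lambda_j(u)\Big). \tag{4}$$
For a density $\pi$ with mean $\bar u$ and covariance $\Sigma$, let
$$\mathcal E(\pi,\alpha)=\{\theta:(\theta-\bar u)^\top\Sigma^{-1}(\theta-\bar u)\le\alpha^2\}.$$

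**Lemma 1 (Central Ellipsoid).** *Let $\pi$ be a log-concave density on $\Theta$, let $U\sim\pi$, and let $\alpha\le1/200$.*

*(i) For $\theta\in\mathcal E(\pi,\alpha)$ and $a\ne0$, let $Y=\langle a,U-\theta\rangle$ have standard deviation $\sigma$. Then $|\mathbb EY|\le\alpha\sigma$ and $\mathbb P(Y\ge\sigma/10)\ge1/4$. In particular, $\mathcal E(\pi,\alpha)$ lies in the interior of $\Theta$.*

*(ii) $\operatorname{vol}\mathcal E(\pi,1/200)\ge(500\sqrt d)^{-d}/\sup\pi$.*

**Lemma 2 (Reuse Inequality).** *Let $\alpha\le1/200$ and $\theta_t\in\mathcal E(\pi_t,\alpha)$ for all $t$. For arbitrary $w_t\ge0$, $g_t\in\mathbb R^d$ and $B_t>0$, and every density $Q$ on $\Theta$,*
$$c\sum_{t=1}^T x_t\Big(1-50\alpha-\frac{x_t}{3}\Big)\le \mathrm{KL}(Q\Vert\pi_1)+\sum_{t=1}^T Q\lambda_t .$$

The inequality holds on every sample path and has no term in the squared gradient. A gentle hinge acts as an exponential-weights update, whose second-order error is small. A steep hinge acts as a centroid cut, and the mass it removes pays for that error. Both lemmas are proved in Appendix A.

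## 5. Two-Stage Algorithm

For $s>0$, let $K_s=\{u\in\Theta:F(u)\le(1+s)F^*\}$, and let $Q_s$ be the uniform density on $K_s$. Contracting toward a minimizer shows that
$$\operatorname{vol}K_s\ge(s/s')^d\operatorname{vol}K_{s'}\quad(s\le s'),\qquad K_R=\Theta. \tag{5}$$

To use Lemma 2 efficiently we need the scale of $F^*$ and an initial density with small divergence from $Q_s$. Stage I supplies both, tracking the scale by an up-and-down rule in the manner of Dixon and Mood (1948). Stage II keeps the Stage I samples at reduced weight and refines the solution.

> **Algorithm 1.**
>
> **Input:** $\Theta$, $R$, $b(\cdot)$ and $\varepsilon\in(0,1]$.
>
> **Initialize** $s=\varepsilon/80$, $A=32000$, $m=\lceil12\,b(1/4)\rceil$, and
> $$T_0=\lceil10^6d\log R\rceil,\qquad D=4+d\log\frac{2000A\sqrt d\,T_0}{s},\qquad T_1=\Big\lceil\frac{8\cdot10^6\,b(s)D}{cs}\Big\rceil .$$
>
> **Stage I (localization).** Let $\pi_1$ be uniform on $\Theta$ and let $B_1=AR$. For $t=1,\dots,T_0$:
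> 1. Choose an ellipsoid $E_t\subseteq\mathcal E(\pi_t,1/200)$ with at least $4^{-d}$ of its volume. Draw $\theta_t$ uniformly from $E_t$.
> 2. Let $(w_t,g_t)$ be the average of $m$ calls at $\theta_t$, and update by (3) and (4).
> 3. Set $B_{t+1}=2B_t$ if $w_t\ge B_t$, and $B_{t+1}=B_t/2$ otherwise.
>
> Set $\widehat F=T_0\big/\sum_{t\le T_0}B_t^{-1}$ and $\pi'\propto\exp\big(-T_0^{-1}\sum_{t\le T_0}\lambda_t\big)$ on $\Theta$.
>
> **Stage II (refinement).** Restart from $\pi_1=\pi'$ with the fixed level $B=4000\,b(s)\widehat F$. For $t=1,\dots,T_1$, choose any $\theta_t\in\mathcal E(\pi_t,s/50)$, make one call there, and update by (3) and (4).
>
> **Output** a uniformly random Stage II iterate.

**Proposition 3 (Localization).** *Under A.1 and A.2, with probability at least $0.95$,*
$$F^*/2000\le\widehat F\le2000F^*\qquad\text{and}\qquad \mathrm{KL}(Q_s\Vert\pi')\le D .$$

**Remark (Computation).** Each $-\log\pi_t$ is, up to a constant, an explicit sum of hinge functions, and only approximate moments of $\pi_t$ are needed. Suppose $\Theta$ has a membership oracle, contains a known ball of radius $r_0$, and has diameter $r_1$. The moments can then be estimated by the log-concave samplers of Lovász and Vempala (2006, 2007). The arithmetic cost is polynomial in $d$, the number of calls, $\log(r_1/r_0)$ and $\log(2+r_1G)$, where $G$ is the largest stored slope. This step uses no sampler calls.

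## 6. Finite-Sample Analysis

### 6.1 Upper Bounds

**Theorem 4 (Sample Complexity).** *Under A.1 and A.2, Algorithm 1 returns an $\varepsilon$-optimal point with probability at least $4/5$. Its number of sampler calls is at most*
$$Cd\left(b(1/4)\log R+\frac{b(\varepsilon/80)}{\varepsilon}\,\log\frac{2d\log(2R)}{\varepsilon}\right).$$

Under a moment condition, the costs of range and accuracy separate. Write $r=q/(q-1)$.

**Corollary 5.** *Under A.1 and (2), the number of calls is at most*
$$C_q\,\kappa d\,\big(\log R+\varepsilon^{-r}\log(2d/\varepsilon)\big).$$

The next corollary needs no moment condition. It compares optimization directly with evaluation by the same sampler.

**Corollary 6 (Optimization from Evaluation).** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Assume A.1, and let the sampling density depend only on the queried point. Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$. Suppose that at every $\theta$, the mean of $n$ independent values $w$ lies within $\varepsilon F(\theta)$ of $F(\theta)$ with probability at least $0.9$. Then $Cnd\log(dR/\varepsilon)$ calls suffice to find a $C\varepsilon$-optimal point with probability at least $4/5$.*

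Proposition 3 and these three results are proved in Appendix B.

### 6.2 Lower Bound

**Theorem 7.** *For each $q\in(1,2]$ there are $c_q,\varepsilon_q>0$ such that the following holds for all $d\ge1$, $\kappa\ge2$, $R\ge2$ and $\varepsilon\le\varepsilon_q$. Suppose an algorithm makes at most $N$ calls and returns an $\varepsilon$-optimal point with probability at least $2/3$ on every instance on $[-1,1]^d$ satisfying A.1 and (2). Then*
$$N\ge c_q\,\kappa d\,(\log R+\varepsilon^{-r}).$$

The proof is in Appendix C. Corollary 5 is therefore optimal up to the factor $\log(2d/\varepsilon)$ in its second term. Some restriction on $\kappa$ is necessary: when $\kappa=1$, each call reveals $F(\theta)$ exactly, and derivative-free methods can trade a larger power of $d$ for logarithmic dependence on $1/\varepsilon$.

## 7. Consequences for Finite Sums

Let $F=n^{-1}\sum_{i\le n}\ell_i$ with arbitrary nonnegative convex $\ell_i$. By Corollary 5, sampling in proportion to the current loss finds an $\varepsilon$-optimal point from
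$$N=O\big(d\log R+d\varepsilon^{-2}\log(2d/\varepsilon)\big)$$
single-example gradients. This count does not include the cost of computing the priorities.

**Stale priorities.** If index $i$ is drawn with probability $p_i$, then $\mathbb EW^2=\sum_i p_i^{-1}\big(\ell_i(\theta)/\sum_j\ell_j(\theta)\big)^2$. Old priorities may be kept as long as this quantity is at most $\kappa$. The bound then grows by a factor $\kappa$.

**Hinge and logistic regression.** Suppose the features have norm at most one, $\Theta$ is the ball of radius $\rho$ about the origin, and the data are not linearly separable. Then $(\log2)/n\le F\le1+\rho$, so we may take $R=2n(1+\rho)$. No further condition on the data is needed.

**Distributed learning.** Suppose $k$ machines each hold a nonnegative convex function and share a broadcast channel and random bits. For each call, every machine announces its loss and one sampled machine announces its subgradient. In total $O((k+d)N)$ real numbers are sent, against $O(kd^2\log(R/\varepsilon))$ for the centroid method with full gradients.

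## 8. Conclusion

For nonnegative convex losses, an importance sampler that evaluates the risk efficiently also minimizes it efficiently. The overhead is $\widetilde O(d)$, and a factor $d$ is unavoidable. We have not determined whether the factor $\log(2d/\varepsilon)$ is necessary. Our algorithm also has large constants and relies on log-concave sampling, so a practical method with the same guarantee remains to be found.

## Appendix A. Proofs of Preliminary Lemmas

We use three standard facts (Lovász and Vempala, 2007, Section 5):

- Linear images of log-concave distributions are log-concave.
- A real log-concave variable $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$.
- If $Y$ has standard deviation $\sigma>0$, its density is at most $1/\sigma$.

### A.1 Proof of Lemma 1

(i) The bound $|\mathbb EY|\le\alpha\sigma$ is the Cauchy–Schwarz inequality. The facts above then give
$$\mathbb P(Y\ge\sigma/10)\ge1/e-(1/10+\alpha)\ge1/4 .$$
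If $\theta$ were not interior to $\Theta$, some $a\ne0$ would make $Y\le0$ almost surely, contradicting this bound.

(ii) The entropy of $\pi$ is at least $-\log\sup\pi$, and at most that of a Gaussian with covariance $\Sigma$. Hence $\sqrt{\det\Sigma}\ge(2\pi e)^{-d/2}/\sup\pi$. The unit ball contains a cube of volume $(2/\sqrt d)^d$. The claim follows because $100\sqrt{2\pi e}<500$. ∎

### A.2 Proof of Lemma 2

Let $Z_t=\int e^{-\lambda_t}\pi_t$, so that $\pi_{t+1}=\pi_te^{-\lambda_t}/Z_t$. Then
$$0\le\mathrm{KL}(Q\Vert\pi_{T+1})=\mathrm{KL}(Q\Vert\pi_1)+\sum_tQ\lambda_t+\sum_t\log Z_t .$$
Put $v=cx_t\in[0,c]$. Since $2501c\le1/3$, it suffices to prove
$$e^vZ_t\le1+50\alpha v+2501v^2. \tag{6}$$

Let $U\sim\pi_t$ and $Y=c\langle g_t,U-\theta_t\rangle/\max(B_t,w_t)$, with standard deviation $\sigma$. Set $X=\max(Y,-v)$. Then $\lambda_t(U)=v+X$, so $e^vZ_t=\mathbb Ee^{-X}$.

*Case $\sigma>50v$.* We always have $X\ge-v$, and Lemma 1 gives $\mathbb P(X\ge5v)\ge1/4$. Thus
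$$\mathbb Ee^{-X}\le\tfrac34e^v+\tfrac14e^{-5v}.$$
The right side is convex in $v$, equals $1$ at $v=0$, and is below $1$ at $v=1/10$. It is therefore at most $1$ on $[0,c]$.

*Case $\sigma\le50v$.* We have $X\ge Y$, $|X|\le|Y|$ and $X\ge-1$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\mathbb Ee^{-X}\le1-\mathbb EY+\mathbb EY^2\le1+\alpha\sigma+(1+\alpha^2)\sigma^2 .$$
This gives (6). ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 3

Write $T=T_0$. Let $\mathcal F_t$ be the history just before $\theta_t$ is drawn, so that $\pi_t$, $E_t$ and $B_t$ are $\mathcal F_t$-measurable. By (1) and (3), for every $s'\le1$,
$$\mathbb E[Q_{s'}\lambda_t\mid\mathcal F_t]\le2cF^*/B_t. \tag{7}$$

**Step 1: a batch rarely underestimates.** Let $b=b(1/4)$. From $e^{-x}\le1-x+\min(x,x^2)$ for $x\ge0$, each call satisfies $\mathbb Ee^{-W/b}\le e^{-3/(4b)}$ conditionally on the past. Markov's inequality over the $m$ calls gives
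$$\mathbb P\big(w_t<F(\theta_t)/2\mid\mathcal F_t,\theta_t\big)\le e^{-m/(4b)}\le1/16. \tag{8}$$

**Step 2: the clipping level rarely falls too low.** Let $0<y\le B_1$, and let $\tau$ be a stopping time such that $\mathbb P(w_t\ge y\mid\mathcal F_t)\ge7/8$ on $\{t<\tau\}$. We claim that
$$\mathbb E\big[(y/B_t)\mathbf 1\{t\le\tau\}\big]\le8\qquad(1\le t\le T+1). \tag{9}$$
Put $X_t=y/B_t$ and suppose $t<\tau$. If $X_t\ge1$, the level doubles with probability at least $7/8$, so $\mathbb E[X_{t+1}\mid\mathcal F_t]\le\frac{11}{16}X_t$. If $X_t<1$, then $X_{t+1}\le2$. In both cases $\mathbb E[X_{t+1}\mid\mathcal F_t]\le\frac34X_t+2$. Induction from $X_1\le1$ proves (9).

By (8), we may take $y=F^*/2$ and $\tau=\infty$. This gives
$$\mathbb E[F^*/B_t]\le16. \tag{10}$$

**Step 3: the comparator accumulates loss.** By (10) and $F^*\ge1$, we have $B_{T+1}\ge1/1600$ with probability at least $0.99$. In that case the number of doubling steps is at least
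$$\tfrac12\big(T-\log_2(1600AR)\big)\ge T/3 .$$
Each doubling step has $x_t=1$ and contributes at least $c/3$ to the left side of Lemma 2 with $\alpha=1/200$. The other steps contribute nonnegative amounts. By (5), $\mathrm{KL}(Q_1\Vert\pi_1)\le d\log R\le cT/90$. Therefore the event
$$\mathcal G=\Big\{\sum_{t\le T}Q_1\lambda_t\ge cT/10\Big\}$$
has probability at least $0.99$.

**Step 4: the scale estimate.** Let $S=F^*/\widehat F=T^{-1}\sum_{t\le T}F^*/B_t$. By (10), $\mathbb P(S>2000)\le0.01$.

For the other direction, let $I_t=\mathbf 1\{\sum_{j\le t}F^*/B_j\le T/2000\}$, which is $\mathcal F_t$-measurable. By (7), $\mathbb E\sum_tI_tQ_1\lambda_t\le cT/1000$. If $S\le1/2000$, then every $I_t$ equals $1$. Markov's inequality gives $\mathbb P(\mathcal G\cap\{S\le1/2000\})\le0.01$.

**Step 5: the density localizes.** Let $\tau$ be the first $t\le T$ with $\operatorname{vol}K_A\ge\operatorname{vol}(E_t)/16$, and let $\tau=\infty$ if there is none. On $\{t<\tau\}$, the query lands in $K_A$ with conditional probability at most $1/16$. Together with (8), this gives $\mathbb P(w_t\ge AF^*/2\mid\mathcal F_t)\ge7/8$.

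Apply (9) with $y=AF^*/2$, and then (7), to obtain
$$\mathbb E\sum_{t\le T}\mathbf 1\{t<\tau\}\,Q_1\lambda_t\le32cT/A .$$
Hence $\mathbb P(\mathcal G\cap\{\tau=\infty\})\le320/A=0.01$.

When $\tau\le T$, put $M=\sup\pi_\tau$. Lemma 1(ii) and (5) give
$$\operatorname{vol}K_s\ge\frac1{16M}\Big(\frac{s}{2000A\sqrt d}\Big)^d. \tag{11}$$

**Step 6: the divergence.** Let $L=\sum_{t\le T}\lambda_t$. By (7) and (10), $\mathbb E\,Q_sL/T\le32c$. So $Q_sL/T\le1$ with probability at least $0.99$.

Suppose $\tau\le T$. Let $\Phi$ be $\sum_{t<\tau}\lambda_t$ minus its minimum over $\Theta$, attained at $u_0$. Then $L\ge\Phi$, because every $\lambda_t$ is nonnegative, and $\int_\Theta e^{-\Phi}=1/M$. Convexity gives $\Phi(u_0+(u-u_0)/T)\le\Phi(u)/T$. A change of variables now yields
$$\int_\Theta e^{-L/T}\le\int_\Theta e^{-\Phi/T}\le T^d/M .$$
Combining this with (11),
$$\mathrm{KL}(Q_s\Vert\pi')=-\log\operatorname{vol}K_s+\frac{Q_sL}{T}+\log\int_\Theta e^{-L/T}\le D .$$
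The five exceptional events have total probability at most $0.05$. ∎

### B.2 Proof of Theorem 4

Condition on an outcome of Stage I that satisfies Proposition 3. Let $b=b(s)$ and $\beta=F^*/B$, so that
$$\frac1{8\cdot10^6\,b}\le\beta\le\frac1{2b}.$$

Define $\psi(x)=\min(x,1)-\min(x,1)^2/3$ for $x\ge0$. This function is nondecreasing, and it satisfies $\psi(x)\ge x-\min(x,x^2)$ and $\psi(x)\ge\frac23\min(x,1)$. With $\alpha=s/50$, the last property gives
$$x_t(1-50\alpha-x_t/3)\ge(1-2s)\,\psi(w_t/B).$$

Let $\gamma_t=\min(F(\theta_t)/F^*,2)$ and $W_t=w_t/F(\theta_t)$. Then $w_t/B\ge\gamma_t\beta W_t$ and $\gamma_t\beta\le1/b$. Conditionally on the past and on $\theta_t$, Assumption A.2 gives
$$\mathbb E\,\psi(w_t/B)\ge\gamma_t\beta\big(1-\mathbb E\min\{W_t,\gamma_t\beta W_t^2\}\big)\ge\gamma_t\beta(1-s).$$
By (1), $\mathbb E\,Q_s\lambda_t\le c\beta(1+s)$. Taking expectations in Lemma 2 with $Q=Q_s$ yields
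$$c\beta\sum_{t\le T_1}\mathbb E\big[(1-3s)\gamma_t-(1+s)\big]\le D .$$
Since $\gamma_t\le2$,
$$\frac1{T_1}\sum_{t\le T_1}\mathbb E[\gamma_t-1]\le7s+\frac{D}{c\beta T_1}\le8s=\frac{\varepsilon}{10}.$$

Each $\gamma_t-1$ is nonnegative, and it is at least $\varepsilon$ when $\theta_t$ is not $\varepsilon$-optimal. The output therefore fails with conditional probability at most $0.1$, and with overall probability at most $0.15$. The number of calls is $mT_0+T_1$, which satisfies the stated bound. ∎

### B.3 Proof of Corollary 5

Substitute $b(s)=\kappa s^{-1/(q-1)}$ in Theorem 4. It remains to absorb the term $\varepsilon^{-r}\log\log(2R)$. This follows from $x\log y\le y+x\log x$ with $x=\varepsilon^{-r}$ and $y=\log(2R)$. ∎

### B.4 Proof of Corollary 6

We deduce a tail bound from the evaluation guarantee. Fix $\theta$, and let $X=W-1$, $\varphi(t)=\mathbb Ee^{itX}$ and $b=10\varepsilon n\ge10$.

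For $0\le t\le1/b$, the hypothesis gives $|\varphi(t)^n-1|\le t\varepsilon n+0.2\le0.3$. By continuity from $t=0$, we have $\varphi(t)=\exp(n^{-1}\operatorname{Log}\varphi(t)^n)$ with the principal logarithm. That logarithm has modulus at most $0.36$, so
$$|\varphi(1/b)-1|\le e^{0.36/n}-1\le\frac1{2n}.$$

Let $h(y)=1-\cos y+y-\sin y$. Since $\mathbb EX=0$,
$$\mathbb E\,h(X/b)=1-\operatorname{Re}\varphi(1/b)-\operatorname{Im}\varphi(1/b)\le1/n .$$
Taylor's theorem gives $h(y)\ge y^2/4$ on $[-1/10,1]$. For $y\ge1$ we have $h(y)\ge y+1-\sqrt2\ge y/4$. As $X/b\ge-1/10$, it follows that
$$\mathbb E\min\{|X|,X^2/b\}\le4b/n=40\varepsilon .$$
Either $W\le2$ or $W\le2X$, and so
$$\mathbb E\min\{W,W^2/b\}\le4/b+160\varepsilon\le161\varepsilon .$$

Run Algorithm 1 with target accuracy $80\cdot161\varepsilon$, which is at most $1$ for small $\varepsilon_0$. Its analysis uses A.2 only at $s=161\varepsilon$ and $s=1/4$, and $b=10\varepsilon n$ is valid at both. Theorem 4 gives the claim. ∎

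## Appendix C. Proof of Theorem 7

We prove the two terms separately. Each instance is indexed by independent uniform signs, and we show that too few calls force an average failure probability of at least $2/5$.

### C.1 The Accuracy Term

This part adapts the rare-outcome construction for heavy-tailed mean estimation (Devroye et al., 2016). Let $a=5\varepsilon$ and
$$\delta=\big(2a/(\kappa^{1/r}-1)\big)^r\le C_q\varepsilon^r/\kappa .$$
Choose $\varepsilon_q$ so that $\delta\le1$ and $a\le1/2$.

Given $\omega\in\{\pm1\}^d$, the loss is the constant $1$ with probability $1-\delta$. Otherwise it is $1+(a/\delta)(1-\omega_i\theta_i)$ for a uniformly random $i$. Take $p\equiv1$. Then
$$F(\theta)=1+\frac ad\sum_i(1-\omega_i\theta_i)\in[1,2],\qquad F^*=1 .$$
Condition (2) holds because $(\mathbb Ew^q)^{1/q}\le1+2a\delta^{-1/r}=\kappa^{1/r}$ and $F\ge1$.

Suppose $N\le d/(10\delta)$. With probability at least $4/5$, the sampled losses involve at most $d/2$ coordinates. The other signs remain independent and uniform given the output $\hat\theta$. With conditional probability at least $1/2$, at least $d/4$ of them satisfy $\omega_i\hat\theta_i\le0$. In that case $F(\hat\theta)\ge1+a/4>1+\varepsilon$. Hence $N\ge c_q\kappa d\varepsilon^{-r}$ is necessary.

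### C.2 The Range Term

For $R<96$, Section C.1 already proves the theorem. Otherwise let $J=\lfloor\log_{16}(R/6)\rfloor\ge1$. We use nested functions and sign revelation, as in Nemirovski and Yudin (1983) and Braun et al. (2017). The additional task is to show that a prioritized sample reveals few signs, although its distribution depends on every coordinate.

**The instance.** Given signs $\omega_{ij}$ for $i\le d$ and $j\le J$, set
$$\rho_j=8^{-j},\qquad a_j=8\cdot16^J2^{-j},\qquad \mu_{i0}=0,\qquad\mu_{ij}=\mu_{i,j-1}+\rho_j\omega_{ij},$$
$$\ell_i(\theta)=1+\max_{j\le J}\;a_j\big(|\theta_i-\mu_{ij}|-\rho_j/7\big)_+,\qquad F=\frac1d\sum_i\ell_i .$$
For $k>j$ we have $|\mu_{ik}-\mu_{ij}|<\rho_j/7$. Thus $F^*=1$, attained at $(\mu_{iJ})_i$, and $F\le6\cdot16^J\le R$. We take the subgradient to be zero when $\ell_i(\theta)=1$, and otherwise the gradient of the first maximizing piece.

Let $\Gamma$ be a sum of three independent standard exponentials. Let $\xi=\kappa/\Gamma$ with probability $2/\kappa$, and $\xi=0$ otherwise. Since $\mathbb E\Gamma^{-1}=\mathbb E\Gamma^{-2}=1/2$, we have $\mathbb E\xi=1$ and $\mathbb E\xi^2=\kappa$. Hölder's inequality gives $\mathbb E\xi^q\le\kappa^{q-1}$.

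An example is a pair $(i,\xi)$ with $i$ uniform and independent of $\xi$, and its loss is $\xi\ell_i$. The sampling density is $p(i,\xi)=\ell_i(\theta)/F(\theta)$. A call therefore draws $I$ with probability proportional to $\ell_I(\theta)$ and returns
$$w=\xi F(\theta),\qquad g=w\,\nabla\ell_I(\theta)/\ell_I(\theta).$$
In particular, (2) holds.

**Far signs.** Fix $\theta$, and suppose the first $j-1$ signs of coordinate $i$ are known. Call the value of $\omega_{ij}$ *far* if it makes $|\theta_i-\mu_{ij}|$ the larger of its two possible values, breaking ties in favor of $+1$. This larger distance $\Delta$ is at least $\rho_j$.

If the sign is far, piece $j$ is at least $\frac67a_j\Delta$. The other sign makes piece $j$ no larger. For either sign, every later piece is at most $\frac12a_j(\Delta+\rho_j/7)\le\frac47a_j\Delta$. Consequently, a far sign determines $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$ without the later signs. The resulting value, denoted $V_i$, is an upper bound on $\ell_i(\theta)$ over all completions of the known signs. If all signs of coordinate $i$ are known, put $V_i=\ell_i(\theta)$.

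**Simulating a call.** A *race* draws independent standard exponentials $e_1,\dots,e_d$ and finds the minimum of $e_i/\ell_i(\theta)$. The winner is distributed as $I$. The winning time is independent of the winner and exponential with rate $dF(\theta)$.

We resolve a race by repeatedly selecting the coordinate that minimizes $e_i/V_i$:

- If all its signs are known, stop.
- Otherwise reveal its next sign. Stop if that sign is far. If it is not, recompute $V_i$ and continue.

On stopping, the selected coordinate attains the upper bound with which it was selected, so it is the winner. Its time, loss and subgradient are determined by the clocks and the revealed signs. Each race reveals at most one far sign.

To simulate a call, return $(0,0)$ with probability $1-2/\kappa$. Otherwise run three races. Their winning times sum to $\Gamma/(dF(\theta))$, which determines $w=\kappa F(\theta)/\Gamma$. The winner of the first race supplies $I$, and hence $g$. This reproduces the sampler exactly, and the unrevealed signs remain independent and uniform given the history.

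**Counting.** Each revealed sign is far with conditional probability $1/2$. The expected number of revealed signs is therefore twice the expected number of far ones, and so at most $12N/\kappa$.

Suppose $N\le\kappa dJ/120$. With probability at least $4/5$, at most $dJ/2$ signs are revealed, and then at least $d/2$ coordinates still have a hidden sign. In each such coordinate, the first hidden sign is far for the output $\hat\theta$ with probability $1/2$, independently. With conditional probability at least $1/2$, at least $d/4$ of these signs are far. Since $a_j\rho_j\ge8$ for every $j$,
$$F(\hat\theta)\ge1+\tfrac14\cdot\tfrac67\cdot8>2\ge1+\varepsilon .$$
Hence $N>\kappa dJ/120=\Omega(\kappa d\log R)$ is necessary. Together with Section C.1, this proves the theorem. ∎
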